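\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title[Exact Complexity of Weighting Schemes]{Exact Complexity of Weighting Schemes for Mirror Descent with Adaptive Step Sizes and Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper considers mirror descent for non-smooth convex problems with functional constraints, with step sizes $\gamma_k\propto 1/(L_k\sqrt k)$, where $L_k$ is the norm of the current subgradient. We ask which weighted averages of the productive points reach accuracy $\eps$ in the optimal number $O(\eps^{-2})$ of iterations. For the weights $\gamma_k^{-m}$ used by Alkousa, Stonyakin, Abdo and Alcheikh, the worst-case complexity is shown to be $\Theta(\eps^{-(4+2m)})$ when $-1<m\le0$, although it is optimal in the absence of functional constraints. In particular, the plain average needs $\Theta(\eps^{-4})$ iterations. When $m>0$ the average need not converge to a solution. More generally, for averages over the second half of the run we find the complexity, up to constant factors, for an arbitrary dependence $\varphi(L_k)$ of the weights on the subgradient norms. It is optimal if and only if $L\varphi(L)$ is bounded away from zero and infinity. The lower bounds come from a piecewise linear problem in four variables.
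\end{abstract}

\maketitle

\section{Introduction}

Normalizing the subgradient is one of the oldest ways to choose a step without knowing the Lipschitz constant \cite{Shor,Nesterov}. Polyak \cite{Polyak} extended the subgradient method to functional constraints by switching between two kinds of steps. A productive step uses the objective, and a non-productive step uses a violated constraint. Both ideas carry over to mirror descent \cite{NY,BT}. With the adaptive step sizes $\gamma_k\propto1/(L_k\sqrt k)$, where $L_k$ is the dual norm of the subgradient used at step $k$, the best productive point is an $\eps$-solution after $O(\eps^{-2})$ iterations \cite{CoMirror}. This order is optimal \cite{NY}.

Selecting the best point requires values of the objective, so one often returns an average instead. The traditional weights $\gamma_k$ lose a logarithmic factor. For monotone step sizes of order $k^{-1/2}$ the loss can be avoided by discarding the first half of the run \cite{Lan}, by using the weights $\gamma_k^{-1}$ \cite{NL}, or, as Zhu, Zhang and Xia \cite{ZZX} showed, by using the weights $\gamma_k^{-m}$ with any $m>-1$. For such steps, even the sharp constants of averaging have recently been studied \cite{ZZX2}.

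Alkousa, Stonyakin, Abdo and Alcheikh \cite{ASAA} brought the weights $\gamma_k^{-m}$ to mirror descent and to problems with functional constraints. They also combined these weights with the adaptive step sizes, so that the weight of a point contains the factor $L_k^m$. Yuan and Alkousa \cite{YA} pointed out that the adaptive steps are not monotone, so the proof does not apply to them. The revised version of \cite{ASAA} acknowledges this and reports that the rate appears unchanged in experiments. It retains a guarantee for the adaptive method with functional constraints \cite[Algorithm 4 and Theorem 5.7]{ASAA}.

The available remedies change the method. The papers \cite{XZZ,YA}, which have no functional constraints, replace $L_k$ by a running maximum. For the original adaptive steps, \cite[Table 1]{XZZ} lists the optimal rate with $m>-1$ as unavailable. Under functional constraints, the adaptive methods of \cite{Bayandina} return the best productive point, or weight the points by their step sizes, or take the plain average with monotone steps. To our knowledge, it has not been asked what happens when the adaptive steps are kept and the weights depend on $L_k$ in some other way than the steps do.

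In this paper we answer this question. Table \ref{tab} gives the result for the weights $\gamma_k^{-m}$. With functional constraints no value $m\ge-1$ is optimal: the parameter that removes a logarithm for monotone steps now costs a power of $\eps$. If the constraints have a Slater margin $\rho$, the complexity for $-1<m\le0$ is of exact order $\eps^{-2}(\rho+\eps^{1+m})^{-2}$. We also show that for $m=0$ the stopping criterion of \cite[Algorithm 4]{ASAA} can accept points whose error does not tend to zero with $\eps$. Thus \cite[Theorem 5.7]{ASAA} is false as stated.

\begin{table}[ht]
\begin{tabular}{lcc}
\hline
 & no functional constraints & functional constraints\\ \hline
$m=-1$ & $\eps^{-2}\log^2(1/\eps)$ & $\eps^{-2}\log^2(1/\eps)$\\
$-1<m\le0$ & $\eps^{-2}$ & $\eps^{-(4+2m)}$\\
$m>0$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\medskip
\caption{Exact order of the worst-case complexity for adaptive step sizes and weights $\gamma_k^{-m}$. The first row is the classical logarithmic loss.}
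\label{tab}
\end{table}

We then consider the weights $k^{m/2}\varphi(L_k)$ on the second half of the run, where $\varphi$ is any positive function. With the Lipschitz constant normalized to $1$, their complexity is of exact order $\eps^{-2}\Gamma_\varphi(\eps)^2$, where
\begin{equation}\label{Gamma}
\Gamma_\varphi(\eps)=\sup_{0<L\le1}\min\left\{\Big(\frac L\eps\Big)^{2/\nu},\ \frac{L\varphi(L)}{\omega}\right\},\qquad
\omega=\inf_{0<L\le1}(L+\eps)\varphi(L).
\end{equation}
Here $\nu\in(1,2]$ measures the smoothness of the prox-function, with $\nu=2$ in the Euclidean case, and $L\varphi(L)/\omega=\infty$ if $\omega=0$. It is well known that the choice $\varphi(L)=1/L$ works with normalized steps, see for example \cite{Levy,Orabona}. Formula \eqref{Gamma} shows that under functional constraints it is the only optimal choice, up to bounded factors.

The rest of the paper has four sections. Section \ref{sec_fund} fixes the setting. Section \ref{sec_power} treats the weights $\gamma_k^{-m}$, and Section \ref{sec_general} gives the upper bound for general weights. Section \ref{sec_lower} constructs the hard problem and proves that both upper bounds are sharp.

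\section{Fundamentals}\label{sec_fund}

Let $Q$ be a compact convex subset of a finite-dimensional space $\mathbf E$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The prox-function $\psi$ is differentiable and $\sigma$-strongly convex on $Q$, and
$$
V(x,x')=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle\ge\frac\sigma2\|x-x'\|^2 .
$$
Given convex Lipschitz functions $f,g_1,\dots,g_p$ on $\mathbf E$, we put $g=\max_ig_i$ and consider a feasible problem
\begin{equation}\label{problem}
f^*=f(x^*)=\min\{f(x):\ x\in Q,\ g(x)\le0\}.
\end{equation}
A point $x\in Q$ is an \emph{$\eps$-solution} if $f(x)-f^*\le\eps$ and $g(x)\le\eps$. The problem has \emph{margin} $\rho$ if $g(\bar x)\le-\rho$ for some $\bar x\in Q$. Margin $0$ is no restriction, and a problem without functional constraints corresponds to $g\equiv-1$.

The adaptive step size of \cite{ASAA} is $\gamma_k=\sqrt{2\sigma}/(L_k\sqrt k)$. The iterates do not change if we rescale the norm, or if we divide $f$, $g_i$ and $\eps$ by a common constant. We therefore assume that $\sigma=1$ and that all subgradients have dual norm at most $1$. Throughout, $0<\eps\le1$, $0\le\rho\le1$, and
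$$
\alpha_k=\sqrt{2/k},\qquad \gamma_k=\alpha_k/L_k .
$$

\begin{assumption}\label{ass}
For given $\theta>0$ and $\nu\in[1,2]$,
$$
V\big((1-t)x+tx',\,x\big)\le\theta t^\nu\qquad\forall x,x'\in Q,\ t\in[0,1].
$$
\end{assumption}

Taking $t=1$ gives $V\le\theta$, so the diameter of $Q$ is at most $D:=\sqrt{2\theta}$. Since $V$ is convex in its first argument, the case $\nu=1$ asks for nothing more than $V\le\theta$. A prox-function with Lipschitz gradient satisfies the assumption with $\nu=2$.

Algorithm \ref{alg} is \cite[Algorithm 4]{ASAA} without its stopping criterion and output.

\begin{algorithm}[ht]
\caption{Adaptive mirror descent with functional constraints.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$, $x^1\in Q$.
\FOR{$k=1,2,\dots$}
\IF{$g(x^k)\le\eps$}
\STATE take $\xi_k\in\partial f(x^k)$ and put $k$ in $I$ (productive step)
\ELSE
\STATE take $\xi_k\in\partial g_i(x^k)$ with $g_i(x^k)>\eps$ and put $k$ in $J$ (non-productive step)
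\ENDIF
\STATE $L_k=\|\xi_k\|_*$, \quad $x^{k+1}=\arg\min_{x\in Q}\{\gamma_k\langle\xi_k,x\rangle+V(x,x^k)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Feasibility implies $L_k>0$ for $k\in J$. If $L_k=0$ for some $k\in I$, then $x^k$ is an $\eps$-solution and can be returned. We leave such runs aside.

For an exponent $m$ and a function $\varphi:(0,1]\to(0,\infty)$, the output after $N$ steps is
\begin{equation}\label{output}
\frac{\sum_{k\in I\cap T}k^{m/2}\varphi(L_k)\,x^k}{\sum_{k\in I\cap T}k^{m/2}\varphi(L_k)} .
\end{equation}
We call it the \emph{full average} $\hat x_N$ if $T=\{1,\dots,N\}$, and the \emph{tail average} $\tilde x_N$ if $T=\{k:N/2<k\le N\}$. The weights $\gamma_k^{-m}$ give $\hat x_N$ with $\varphi(L)=L^m$. Put
$$
e_k=f(x^k)-f^*,\qquad \pi_k=k^{m/2}\Big/\sum_{i\in T}i^{m/2}\quad(k\in T).
$$
By convexity, the output is an $\eps$-solution as soon as $I\cap T\ne\emptyset$ and
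\begin{equation}\label{E}
E:=\sum_{k\in I\cap T}\pi_k\varphi(L_k)(e_k-\eps)\le0 .
\end{equation}

Following \cite[Section 3.2]{Nesterov}, we work with the affine functions
$$
v_k(x)=\langle\xi_k/L_k,\ x^k-x\rangle .
$$
They satisfy $|v_k|\le D$ on $Q$. The subgradient inequality and $L_k\le1$ give
\begin{align}
L_kv_k(x)&\ge f(x^k)-f(x)&&\text{if }k\in I,\label{vI}\\
v_k(x)&>\eps-g(x)&&\text{if }k\in J\text{ and }g(x)\le\eps.\label{vJ}
\end{align}
The next lemma is the standard one-step estimate of mirror descent, and the one after it is the summation used in \cite{ZZX,ASAA}, applied to $v_k$.

\begin{lemma}[{see \cite[Lemma 1]{Bayandina}}]
For all $k\ge1$ and $x\in Q$,
\begin{equation}\label{step}
V(x,x^{k+1})\le V(x,x^k)-\alpha_kv_k(x)+\alpha_k^2/2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem_regret}
Let $m>-1$. There is $C_1=C_1(m,\theta)$ such that, for both choices of $T$,
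\begin{equation}\label{regret}
\sum_{k\in T}\pi_kv_k(x)\le\eta:=\frac{C_1}{\sqrt N}\qquad\forall x\in Q .
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{step} by the increasing sequence $k^{m/2}/\alpha_k$ and sum by parts. Since $0\le V\le\theta$, we get
\begin{equation}\label{regret2}
\sum_{k\in T}k^{m/2}v_k(x)\le\frac1{\sqrt2}\Big(\theta N^{(m+1)/2}+\sum_{k=1}^Nk^{(m-1)/2}\Big).
\end{equation}
The last sum is at most $\max\{1,\frac2{m+1}\}N^{(m+1)/2}$, while $\sum_{k\in T}k^{m/2}\ge\frac12\min\{1,2^{-m/2}\}N^{1+m/2}$.
\end{proof}

\section{Mirror descent method with the weights \texorpdfstring{$\gamma_k^{-m}$}{given by powers of the step sizes}}\label{sec_power}

A productive point may be infeasible, so the errors $e_k$ can have both signs. Inequality \eqref{regret} at $x^*$ controls a sum of the numbers $e_k/L_k$, in which these signs may cancel. The cancellation is lost when the weights are changed. We therefore estimate the two signs separately, using different comparison points. We write $a^+=\max\{a,0\}$ and $C_2=8D+4$.

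\begin{lemma}\label{lem_signs}
Suppose that \eqref{regret} holds. Then
\begin{equation}\label{pos}
\sum_{k\in I\cap T}\pi_k\frac{e_k^+}{L_k}\le\eta .
\end{equation}
If moreover $\eta\le\eps/4$ and the problem has margin $\rho$, then $I\cap T\neq\emptyset$ and
\begin{equation}\label{neg}
\sum_{k\in I\cap T}\pi_k\frac{(\eps-e_k)^+}{L_k+\eps}\ge\frac\eps{C_2},\qquad\qquad
\sum_{k\in I\cap T}\pi_k\ge\frac\rho{C_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x_\eps$ minimize $f$ on $\{x\in Q:g(x)\le\eps\}$. For $k\in J$ we have $v_k(x_\eps)\ge0$ by \eqref{vJ}. For $k\in I$ we have $f(x_\eps)\le\min\{f(x^k),f^*\}$, so $v_k(x_\eps)\ge e_k^+/L_k$ by \eqref{vI}. Hence \eqref{pos} follows from \eqref{regret} at $x_\eps$.

Next, put $t_k=\eps/2-v_k(x^*)$. Then $t_k\le D+1/2$ and $\sum_{k\in T}\pi_kt_k^+\ge\eps/2-\eta\ge\eps/4$. If $t_k>0$, then $k\in I$ by \eqref{vJ}, and \eqref{vI} gives
$$
\eps-e_k\ge\eps-L_k\Big(\frac\eps2-t_k\Big)\ge\frac\eps2+L_kt_k\ge\frac{(L_k+\eps)\,t_k}{2D+1}.
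$$
This proves the first inequality in \eqref{neg} and shows that $I\cap T\ne\emptyset$.

Finally, let $P=\sum_{k\in I\cap T}\pi_k$. By \eqref{vJ} and \eqref{regret} at $\bar x$, we have $(\rho+\eps)(1-P)-DP\le\eta$. Thus $P\ge\rho/(D+2)\ge\rho/C_2$.
\end{proof}

\begin{theorem}\label{thm_power}
Let $-1<m\le0$, let Assumption \ref{ass} hold, and let problem \eqref{problem} have margin $\rho$. Then the full average with the weights $\gamma_k^{-m}$ is an $\eps$-solution for every
$$
N\ge\left(\frac{C_1C_2}{\eps\,\max\{\rho,\eps^{1+m}\}}\right)^2 .
$$
\end{theorem}

\begin{proof}
The condition on $N$ says that $\eta\le\eps\max\{\rho,\eps^{1+m}\}/C_2$. In particular $\eta\le\eps/4$. For $0<L\le1$ we have
$$
1\le L^m\le1/L,\qquad (L+\eps)L^m\ge(L+\eps)^{1+m}\ge\eps^{1+m}.
$$
We insert into \eqref{E} first $e_k-\eps\le e_k^+-(\eps-e_k)^+$ and then $e_k-\eps\le e_k^+-\eps$. Lemma \ref{lem_signs} gives, respectively,
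$$
E\le\eta-\frac{\eps^{2+m}}{C_2}\qquad\text{and}\qquad E\le\eta-\frac{\eps\rho}{C_2}.
$$
Therefore $E\le0$.
\end{proof}

Without functional constraints, the adaptive steps need no modification in this range of $m$.

\begin{corollary}\label{cor_unconstrained}
Let $-1<m\le0$ and $g\equiv-1$. Then the full average with the weights $\gamma_k^{-m}$ satisfies $f(\hat x_N)-f^*\le C_1/\sqrt N$ for all $N\ge1$.
\end{corollary}

\begin{proof}
All steps are productive, so $\sum_k\pi_kL_k^m\ge1$. By \eqref{pos}, $\sum_k\pi_kL_k^me_k\le\eta$.
\end{proof}

For $m>0$ the weights are meant to favor recent points. With adaptive steps they can do the opposite.

\begin{theorem}\label{thm_positive}
For every $m>0$ there are a convex $1$-Lipschitz function $f$ on $Q=[-2,2]$ and a point $x^1$ such that, with $\psi(x)=x^2/2$, $g\equiv-1$ and the weights $\gamma_k^{-m}$,
$$
f(\hat x_N)-f^*\ge1/5\qquad\forall N\ge1 .
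$$
\end{theorem}

\begin{proof}
Let $0<\tau\le1/8$ and
$$
f(x)=\max\Big\{x-\frac32,\ \tau\int_0^{|x|}e^{-1/t}\,dt\Big\},\qquad f^*=0 .
$$
Take a transcendental $x^1\in(7/4,2)$. Then $L_1=1$ and $x^2=x^1-\sqrt2$. By induction, $0<|x^k|\le\alpha_{k-1}<3/2$ for $k\ge2$. Indeed, $|x^{k+1}|=\big||x^k|-\alpha_k\big|\le\alpha_k$ because $\alpha_{k-1}\le2\alpha_k$, and all iterates are transcendental. Hence $0<L_k\le\tau e^{-\sqrt{(k-1)/2}}$ for $k\ge2$. For small $\tau$ this gives $\sum_{k\ge2}(L_k\sqrt k)^m\le0.01$, whereas $x^1$ has weight $1$. Thus $\hat x_N\ge(1.75-0.02)/1.01>1.7$.
\end{proof}

\begin{remark}\label{rem_log}
For $m=-1$, inequality \eqref{regret2} remains valid and gives \eqref{regret} for the full average with $\eta=(\theta+1+\log N)/\sqrt{2N}$. The proof of Theorem \ref{thm_power} then yields the usual bound $O(\eps^{-2}\log^2(1/\eps))$ as $\eps\to0$. This bound is attained. Take $Q=[0,2]$, $\psi(x)=x^2/2$, $g\equiv-1$, $x^1=0$ and $f(x)=|x-\tau|$, where $0<\tau<\alpha_N-\alpha_{N+1}$. The iterates form consecutive triples $0,\ \alpha_k,\ \alpha_k-\alpha_{k+1}$ with $k=1,4,7,\dots$. So $\hat x_N$ is of order $(\log N)/\sqrt N$, while $\tau$ can be arbitrarily small.
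\end{remark}

\section{Mirror descent method with general weighting schemes}\label{sec_general}

A general function $\varphi$ may put most of the weight on a few points. To handle this, we show that a late productive point can have a large error only if its subgradient is large. The proof compares the iterates with a mixture of $x^*$ and an earlier iterate, a device known from \cite{SZ,ZG}. The statement is akin to the boundedness theorem for the perceptron \cite{BL}.

\begin{lemma}\label{lem_excursion}
Under Assumption \ref{ass} there is $C_3=C_3(\theta)\ge1$ such that every $k\in I$ with $k\ge C_3\eps^{-2}$ satisfies
$$
e_k\le\frac\eps2+C_3L_k\big(\eps\sqrt k\big)^{-\nu/2}.
$$
\end{lemma}

\begin{proof}
Let $S=\{x\in Q:\ f(x)\le f^*+\eps/2,\ g(x)\le\eps\}$. By \eqref{vI} and \eqref{vJ},
\begin{equation}\label{outside}
x^i\notin S\quad\Longrightarrow\quad v_i\ge0\text{ on }S\quad\text{and}\quad v_i(x^*)\ge\eps/2 .
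\end{equation}
If $C_3$ is large, Lemma \ref{lem_regret} with $m=0$ and $N=k$ provides $i\in(k/2,k]$ with $v_i(x^*)<\eps/2$, and hence $x^i\in S$. Let $j\in(k/2,k]$ be the last index with $x^j\in S$. We may assume $j<k$. Put
$$
t=\frac{\alpha_j}\eps\le\frac2{\eps\sqrt k}\le1,\qquad x=(1-t)x^j+tx^* .
$$
We have $v_j(x)\ge-tD$ and $\alpha_j\le t$. So \eqref{step} and Assumption \ref{ass} give
$$
V(x,x^{j+1})\le\theta t^\nu+Dt^2+\frac{t^2}2\le\frac{(D+1)^2}2\,t^\nu .
$$
For $j<i<k$, \eqref{outside} gives $v_i(x)\ge t\eps/2\ge\alpha_i/2$, and so $V(x,x^{i+1})\le V(x,x^i)$. Consequently
$$
\|x^k-x^j\|\le\|x^k-x\|+tD\le(2D+1)\,t^{\nu/2}.
$$
It remains to use $f(x^k)\le f(x^j)+L_k\|x^k-x^j\|$.
\end{proof}

The quantity \eqref{Gamma} satisfies $1/2\le\Gamma_\varphi(\eps)\le\eps^{-2/\nu}$. The lower estimate comes from $L=1$.

\begin{theorem}\label{thm_general}
Let $m>-1$ and let Assumption \ref{ass} hold. There is $C=C(m,\theta)$ such that, for every function $\varphi:(0,1]\to(0,\infty)$, the tail average $\tilde x_N$ is an $\eps$-solution whenever
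$$
N\ge C\eps^{-2}\,\Gamma_\varphi(\eps)^2 .
$$
\end{theorem}

\begin{proof}
Write $\Gamma=\Gamma_\varphi(\eps)$. If $C$ is large, then $\eta\le\eps/4$, $\Gamma\eta\le\eps/C_2$, and Lemma \ref{lem_excursion} applies to all $k\in I\cap T$. This set is non-empty by Lemma \ref{lem_signs}.

Let $k\in I\cap T$ and $e_k>\eps$. Since $k>N/2$, Lemma \ref{lem_excursion} gives
$$
\Big(\frac{L_k}\eps\Big)^{2/\nu}>\frac{\eps\sqrt{N/2}}{(2C_3)^{2}}\ge\Gamma,
$$
again for large $C$. By the definition of $\Gamma$, this forces $L_k\varphi(L_k)\le\Gamma\omega$. For all other $k$ we use $\varphi(L_k)\ge\omega/(L_k+\eps)$. Then \eqref{pos} and \eqref{neg} yield
\begin{align*}
E&=\sum_{k\in I\cap T}\pi_k\varphi(L_k)(e_k-\eps)^+-\sum_{k\in I\cap T}\pi_k\varphi(L_k)(\eps-e_k)^+\\
&\le\Gamma\omega\eta-\frac{\omega\eps}{C_2}\le0 .\qedhere
\end{align*}
\end{proof}

\section{Lower bounds for problems with functional constraints}\label{sec_lower}

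In the problem constructed below, the set $\{g\le\eps\}$ is a thin wedge. Productive steps move along the middle of the wedge towards its tip. There a short non-productive step throws the iterate to one side. The following steps jump over the wedge and drift away from the tip until the wedge is as wide as a step, and the cycle starts again. The drift raises two coordinates, $y$ and $z$. One piece of $f$, of slope $L$, brings $y$ back, and does so at points with a large error. Another piece, of slope $L'$, brings $z$ back at points with a small error. Because the steps are normalized, we can choose these two slopes against the given function $\varphi$.

\subsection{The test problem}

Fix $\nu\in(1,2]$. In $\mathbb R^4$ with the Euclidean norm and coordinates $x=(u,y,z,w)$, let
$$
Q=[-1,1]\times[0,1]^3,\qquad\psi(x)=\frac{u^2+y^2+w^2}2+\frac{|z|^\nu}{\nu(\nu-1)},\qquad x^1=0 .
$$
For $\nu=2$ this is the Euclidean setup. Put $\zeta=z^{\nu-1}/(\nu-1)$. Then $d\zeta/dz=z^{\nu-2}\ge1$, so $\psi$ is $1$-strongly convex on $Q$. Since $|z^{\nu-1}-\bar z^{\nu-1}|\le|z-\bar z|^{\nu-1}$, Assumption \ref{ass} holds with $\theta$ equal to
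$$
\Theta_\nu=3+\frac1{\nu(\nu-1)} .
$$
A step of Algorithm \ref{alg} subtracts $\alpha_k\xi_k/L_k$ from $(u,y,\zeta,w)$ and clips each entry to its range.

Put $h_k=\alpha_k/2$, $h=h_N=1/\sqrt{2N}$ and $c_0=1/(1000\,\Theta_\nu)$. The problem has parameters $\kappa,L,L'\in(0,1]$ and $b\in[h/8,h/4]$. We require
\begin{align}
&\max\{\eps,\kappa\}\le c_0,\qquad h\le c_0\min\{\eps,\kappa\},\label{P1}\\
&\kappa\ge3\eps\,(h/\eps)^{1-\nu/2},\label{P2}\\
&\kappa\eps\le c_0Lh .\label{P3}
\end{align}
Let $\beta=1/20$ and $\lambda=\eps/(L'+\eps)$, so that $\eps/2\le\lambda\le1$ and $L'\lambda\le\eps$. For $a\in\mathbb R^3$ with $\|a\|_2\le2$, the linear function
$$
\ell_a(x)=\tfrac12(a_1u+a_2y+a_3z)+\sqrt{1-\|a\|_2^2/4}\;w
$$
has a gradient of norm $1$. The objective and the single constraint are maxima of four affine functions each:
\begin{align*}
f&=\max\big\{L\,\ell_{(\pm\beta,1,0)},\ \ L'\ell_{(\pm\beta,0,\lambda)}+\eps\big\},\\
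g&=\eps+\max\big\{\ell_{(\pm1,-\kappa,-3\eps)},\ \ \ell_{(\pm1/2,-\kappa,-3\eps)}+b/4\big\}.
\end{align*}
As $\xi_k$ we take the gradient of an active affine function. Ties may be broken arbitrarily.

All these gradients have a non-negative last entry, so $w=0$ throughout the run. Put
$$
r=|u|,\qquad s=\kappa y+3\eps z,\qquad G(r)=\max\Big\{r,\frac{r+b}2\Big\}.
$$
On the face $w=0$ we have
\begin{equation}\label{face}
f=\tfrac12\max\big\{L(y+\beta r),\ L'(\lambda z+\beta r)+2\eps\big\},\qquad g=\eps+\tfrac12\big(G(r)-s\big).
\end{equation}
The point $(0,0,1,0)$ is feasible, so $f^*\le3\eps/2$. The point $(0,1,1,0)$ shows that the problem has margin $\kappa/2$.

We write $r_k,y_k,s_k$, and so on, for the values at $x^k$. Step $k$ is productive exactly when $G(r_k)\le s_k$. We split $I=A\cup B$ according to whether $\xi_k$ comes from the first or the second term of $f$. Thus $L_k=L$ on $A$ and $L_k=L'$ on $B$. Before clipping, the steps act as follows.
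$$
\begin{array}{l|ccc}
 & r_{k+1}& y_{k+1}-y_k&\zeta_{k+1}-\zeta_k\\ \hline
k\in A&|r_k-\beta h_k|&-h_k&0\\
k\in B&|r_k-\beta h_k|&0&-\lambda h_k\\
k\in J,\ r_k<b&|r_k-h_k/2|&\kappa h_k&3\eps h_k\\
k\in J,\ r_k>b&|r_k-h_k|&\kappa h_k&3\eps h_k
\end{array}
$$
If $k\in J$ and $r_k=b$, one of the last two rows applies. The coordinate $u$ is never clipped, because $h_k<1$.

\begin{lemma}\label{lem_cycle}
Assume \eqref{P1}--\eqref{P3}. For all $n\le N$,
\begin{equation}\label{counts}
|A\cap[1,n]|\le2\kappa\sqrt{nN},\qquad|B\cap[1,n]|\le6(L'+\eps)\sqrt{nN}.
\end{equation}
Moreover, at least $\kappa N/300$ indices $k\in A\cap(N/2,N]$ satisfy $y_k>H:=h/(30\kappa)$.
\end{lemma}

\begin{proof}
\emph{Step 1: counting the productive steps.} Let $k\le N$ be productive. Then $r_k\le s_k\le\kappa y_k+3\eps$ and $s_k\ge b/2\ge h/16$.

If $k\in A$, then \eqref{face} gives $y_k+\beta(\kappa y_k+3\eps)\ge2\eps$. Hence $y_k\ge\eps\ge h$, and the step lowers $y$ by at least $h$, even if it is clipped.

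If $k\in B$, then \eqref{face} gives $Ly_k\le3\eps+\beta(\kappa y_k+3\eps)$. Conditions \eqref{P1} and \eqref{P3} imply $\kappa\le L$, so $y_k\le4\eps/L$ and $\kappa y_k\le4c_0h\le h/32$. Hence $3\eps z_k\ge h/32$, and therefore $\zeta_k\ge z_k\ge h$. The step lowers $\zeta$ by at least $\lambda h$, even if it is clipped.

Both $y$ and $\zeta$ start at $0$ and stay non-negative. Since $\sum_{k\le n}h_k\le\sqrt{2n}$, their total increases in the first $n$ steps are at most $\kappa\sqrt{2n}$ and $3\eps\sqrt{2n}$. Dividing by $h$ and by $\lambda h$ gives \eqref{counts}.

\smallskip
\emph{Step 2: many late steps are non-productive.} Let $W=\{k:N/2<k\le N\}$. On $W$ we have $h\le h_k\le\sqrt2h$. The ranges of $y$ and $\zeta$ have lengths $1$ and $1/(\nu-1)\le2\Theta_\nu$. So Step 1 also gives
$$
h|A\cap W|\le\sqrt2\kappa h|J\cap W|+1,\qquad\lambda h|B\cap W|\le3\sqrt2\eps h|J\cap W|+2\Theta_\nu .
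$$
Using $\lambda\ge\eps/2$ and $1/(\eps h)=2Nh/\eps\le2c_0N$, we obtain
$$
N/2\le|W|\le10|J\cap W|+(2+8\Theta_\nu)c_0N .
$$
Thus $|J\cap W|\ge N/40$.

Split $J\cap W$ into maximal blocks of consecutive integers. By \eqref{vJ} and \eqref{step}, each step of a block lowers $V(x^*,\cdot)$ by at least $2h_k(\eps-h_k)\ge h\eps$. A block therefore has at most $\Theta_\nu/(h\eps)\le N/500$ steps. We call a block a \emph{climb} if it contains neither the first nor the last element of $W$. Together the climbs contain at least $N/40-N/250\ge N/50$ steps.

\smallskip
\emph{Step 3: every climb starts near the tip.} Let $\{i,\dots,j-1\}$ be a climb, so that $i-1,j\in I\cap W$. A productive step $k$ lowers $s$ by at most $\max\{\kappa,3\eps\}h_k\le\beta h_k/2$. If $r_k\ge\beta h_k$, it lowers $G(r)$ by at least $\beta h_k/2$, and then step $k+1$ is productive too. Since step $i$ is not productive, we have $r_{i-1}<\beta h_{i-1}$. It follows that
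\begin{equation}\label{start}
r_i\le\beta h_{i-1}\le0.08h<b,\qquad s_i<G(r_i)\le b\le h/4 .
\end{equation}

\smallskip
\emph{Step 4: every climb raises $y$ by at least $2H$.} Put $d_k=r_k-h_k/2$ and $\delta_k=(h_k-h_{k+1})/2$. We claim that $|d_k|\le h/10$ for $i<k\le j$. Note that this bound implies
\begin{equation}\label{zigzag}
b<0.4h\le r_k\le0.81h<h_k .
\end{equation}
By \eqref{start}, $r_{i+1}=h_i/2-r_i$, that is, $d_{i+1}=\delta_i-r_i$. If \eqref{zigzag} holds at an index $k$ with $i<k<j$, then $r_{k+1}=h_k-r_k$, that is, $d_{k+1}=\delta_k-d_k$. Hence, as long as the claim holds at the earlier indices,
$$
|d_k|\le r_i+|\delta_i-\delta_{i+1}+\dots\pm\delta_{k-1}|\le r_i+\delta_i\le0.08h+\frac hN\le\frac h{10}.
$$
Here we used that $\delta_k$ is positive and decreasing, and that $\delta_i\le h_i/(4i)$. The claim follows by induction.

Step $j$ is productive, so $s_j\ge r_j\ge0.4h$. For $i\le k<j$ we have $s_k<G(r_k)\le0.81h$, and so $s_{k+1}\le s_k+(\kappa^2+9\eps^2)h_k\le h$. Thus $y\le h/\kappa<1$ and $z\le h/\eps<1$ at all the points $x^i,\dots,x^j$, and neither $y$ nor $\zeta$ is clipped during the climb. Denote by $\Delta$ the increment from $i$ to $j$. Then
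$$
\Delta\zeta=\frac{3\eps}\kappa\,\Delta y,\qquad\Delta z\le\Big(\frac h\eps\Big)^{2-\nu}\Delta\zeta .
$$
By \eqref{P2}, $3\eps\Delta z\le\kappa\Delta y$. Hence $0.15h\le\Delta s\le2\kappa\Delta y$, which gives $\Delta y\ge2H$.

\smallskip
\emph{Step 5: the way back.} Let $\Phi=(y-H)^+\in[0,1]$. A climb raises $\Phi$ by at least $\Delta y-H\ge\Delta y/2\ge\kappa h(j-i)/2$. By Step 2, all climbs together raise it by at least $\kappa hN/100$. This number equals $\kappa/(200h)$ and is at least $2$. So the steps in $W$ that lower $\Phi$ must lower it by at least $\kappa hN/200$ in total. Each such step belongs to $A$, has $y_k>H$, and lowers $\Phi$ by at most $\sqrt2h$. There are therefore at least $\kappa N/300$ of them.
\end{proof}

\begin{theorem}\label{thm_error}
Let $m>-1$. There is $c_1=c_1(m)>0$ such that, under \eqref{P1}--\eqref{P3}, for every $\varphi$ and for both $x=\hat x_N$ and $x=\tilde x_N$,
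\begin{equation}\label{error}
f(x)-f^*\ge\frac{c_1h\,L\varphi(L)}{\kappa\varphi(L)+(L'+\eps)\varphi(L')}-\frac32\eps .
\end{equation}
\end{theorem}

\begin{proof}
We split $[1,N]$ into the intervals $(2^{-l-1}N,2^{-l}N]$. By \eqref{counts},
$$
\sum_{k\in A,\,k\le N}k^{m/2}\le2\sqrt2\,\kappa N^{1+m/2}\sum_{l\ge0}2^{-l(m+1)/2},
$$
and the series converges. The same holds for $B$ with $3(L'+\eps)$ in place of $\kappa$. So the denominator of \eqref{output} is at most a constant depending on $m$ times
$$
N^{1+m/2}\big(\kappa\varphi(L)+(L'+\eps)\varphi(L')\big).
$$
All $y_k$ are non-negative. By the last assertion of Lemma \ref{lem_cycle}, the $y$-coordinate of the numerator of \eqref{output} is at least
$$
\frac{\kappa N}{300}\cdot\min\{1,2^{-m/2}\}N^{m/2}\varphi(L)\cdot\frac h{30\kappa}.
$$
Since $f\ge Ly/2$ on $Q$ and $f^*\le3\eps/2$, we obtain \eqref{error}.
\end{proof}

\subsection{Exact complexity}

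Fix $\theta,\nu,\rho$ and a weighting scheme. Consider all problems with margin $\rho$, in any dimension, and all setups that satisfy Assumption \ref{ass}. Let $\hat N(\eps)$ be the least $N_0$ such that, in every run of Algorithm \ref{alg}, the point $\hat x_N$ is defined and is an $\eps$-solution for all $N\ge N_0$. Define $\tilde N(\eps)$ in the same way from $\tilde x_N$. The signs $\asymp$ and $\gtrsim$ hide positive factors that depend only on $m,\theta,\nu$.

\begin{theorem}\label{thm_main}
\begin{enumerate}
\item Let $-1<m\le0$, $\nu\in[1,2]$, $\theta\ge7/2$ and $\rho\in[0,1]$. For the weights $\gamma_k^{-m}$,
$$
\hat N(\eps)\asymp\frac1{\eps^2(\rho+\eps^{1+m})^2}.
$$
\item Let $m>-1$, $\nu\in(1,2]$, $\theta\ge\Theta_\nu$ and $\rho=0$. For every $\varphi:(0,1]\to(0,\infty)$,
$$
\tilde N(\eps)\asymp\frac{\Gamma_\varphi(\eps)^2}{\eps^2},\qquad\hat N(\eps)\gtrsim\frac{\Gamma_\varphi(\eps)^2}{\eps^2}.
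$$
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{thm_power} and \ref{thm_general}.

The classical example (see \cite{NY,Nesterov}) shows that both complexities are at least $\eps^{-2}$. Take the Euclidean unit ball of $\mathbb R^N$, $f(x)=\max_ix_i$, $g\equiv-1$ and $x^1=0$, with coordinate vectors as subgradients. The points $x^1,\dots,x^N$ have a common zero coordinate. So $f\ge0$ at every average of them, while $f^*=-N^{-1/2}$.

Put $X=\eps/h=\eps\sqrt{2N}$. Let $K=(\rho+\eps^{1+m})^{-1}$ in case (1) and $K=\Gamma_\varphi(\eps)$ in case (2). We show that, for a small $c=c(m,\nu)>0$, the output fails to be an $\eps$-solution on a test problem whenever
\begin{equation}\label{range}
c_0^{-2}\le X\le cK .
\end{equation}
This is enough. If some $N$ satisfies \eqref{range}, we take the largest one. If none does, then $K$ is bounded by a constant and the bound $\eps^{-2}$ suffices.

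(1) We use the Euclidean test problem. It satisfies Assumption \ref{ass} with $\theta=7/2$ and any exponent in $[1,2]$. Take $L=1$, $L'=\eps$ and $\kappa=2\rho+3\eps$. The problem has margin $\rho$, and $3\eps\le\kappa\le3/K\le3c/X$. So \eqref{P1}--\eqref{P3} hold if $3c\le c_0$. The denominator in \eqref{error} is $\kappa+2\eps^{1+m}\le5/K\le5c/X$. Therefore
$$
f(\hat x_N)-f^*\ge\Big(\frac{c_1}{5c}-\frac32\Big)\eps,
$$
which exceeds $\eps$ for small $c$.

(2) By \eqref{Gamma} and \eqref{range} there are $L,L'\in(0,1]$ with
$$
\Big(\frac L\eps\Big)^{2/\nu}>\frac X{2c},\qquad\frac{L\varphi(L)}{(L'+\eps)\varphi(L')}>\frac X{2c}.
$$
Take $\kappa=3hX^{\nu/2}$, which gives equality in \eqref{P2}. For $c\le1/2$ the first inequality implies
$$
\frac{\kappa\eps}{Lh}\le3\sqrt{2c},\qquad\kappa\le3\eps\le3\sqrt{2c}.
$$
Together with $X\ge c_0^{-2}$, this gives \eqref{P1} and \eqref{P3} if $3\sqrt{2c}\le c_0$. Furthermore,
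$$
\frac{\kappa\varphi(L)+(L'+\eps)\varphi(L')}{hL\varphi(L)}\le\frac{3\sqrt{2c}+2c}\eps .
$$
For small $c$, \eqref{error} shows that both averages have error greater than $\eps$.
\end{proof}

Part (1), Corollary \ref{cor_unconstrained}, Theorem \ref{thm_positive} and Remark \ref{rem_log}, together with the classical example above, prove Table \ref{tab}. For power functions $\varphi$, part (2) takes the following form.

\begin{corollary}\label{cor_powers}
In the setting of Theorem \ref{thm_main}(2), let $\varphi(L)=L^{-q}$. Then $\tilde N(\eps)\asymp\eps^{-\chi(q)}$, where
$$
\chi(q)=\begin{cases}
2+4/\nu,&q<0,\\
4-2q,&0\le q\le1,\\
2+\dfrac{4(q-1)}{2+\nu(q-1)},&q\ge1 .
\end{cases}
$$
For $\nu=2$ the three values are $4$, $4-2q$ and $4-2/q$.
\end{corollary}

\begin{proof}
If $q<0$, then $\omega=0$ and $\Gamma_\varphi(\eps)=\eps^{-2/\nu}$. If $0\le q\le1$, then $\eps^{1-q}\le\omega\le2\eps^{1-q}$, and the supremum in \eqref{Gamma} is attained at $L=1$. If $q\ge1$, then $\omega=1+\eps$. In this case the increasing function $(L/\eps)^{2/\nu}$ meets the non-increasing function $L^{1-q}$ at $L=\eps^{2/(2+\nu(q-1))}$.
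\end{proof}

We can now describe all optimal weighting schemes of the form \eqref{output} with $m>-1$.

\begin{corollary}\label{cor_optimal}
In the setting of Theorem \ref{thm_main}(2), each of the properties $\hat N(\eps)=O(\eps^{-2})$ and $\tilde N(\eps)=O(\eps^{-2})$ is equivalent to
\begin{equation}\label{iff}
0<\inf_{0<L\le1}L\varphi(L)\le\sup_{0<L\le1}L\varphi(L)<\infty .
\end{equation}
\end{corollary}

\begin{proof}
Assume \eqref{iff}. If $\eta\le\eps/4$, Lemma \ref{lem_signs} gives, for both averages,
$$
E\le\eta\sup_LL\varphi(L)-\frac\eps{C_2}\inf_LL\varphi(L).
$$
This is non-positive once $N$ exceeds a constant multiple of $\eps^{-2}$. Conversely, either property implies that $\Gamma_\varphi(\eps)\le K$ for some $K$ and all small $\eps$. Fixing $L,L'$ and letting $\eps\to0$ in \eqref{Gamma}, we get $L\varphi(L)\le KL'\varphi(L')$.
\end{proof}

\subsection{The stopping criterion}

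For $m=0$, and in our normalization, \cite[Algorithm 4]{ASAA} stops at the first $N$ for which
\begin{equation}\label{stop}
\eps N\ge\theta_1\sqrt{\frac N2}+\frac1{\sqrt2}\sum_{k=1}^N\frac{L_k}{\sqrt k},
\end{equation}
where $\theta_1$ is any upper bound for $V(x^*,x^1)$. It then returns the plain average of the productive points. According to \cite[Theorem 5.7]{ASAA}, this point is an $\eps$-solution.

\begin{corollary}\label{cor_stop}
Consider the Euclidean setup on $Q=[-1,1]\times[0,1]^3$. There are absolute constants $c>0$ and $\theta_1\ge\max_{Q\times Q}V$ with the following property. For every sufficiently small $\eps$ there is a strictly feasible problem \eqref{problem} on which the point returned under \eqref{stop} satisfies $f(\hat x_N)-f^*\ge c$.
\end{corollary}

\begin{proof}
Let $\nu=2$ and $\theta_1=1/c_0$. Inequality \eqref{stop} fails if $\eps\sqrt{2N}<\theta_1$ and holds if $\eps\sqrt{2N}\ge\theta_1+2$. So, on any problem, the stopping time satisfies $\eps/(2\theta_1)\le h\le\eps/\theta_1$. Take the test problem with
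$$
b=\frac\eps{8\theta_1},\qquad\kappa=3\eps,\qquad L=1,\qquad L'=\eps .
$$
At the stopping time we have $b\in[h/8,h/4]$, and \eqref{P1}--\eqref{P3} hold for small $\eps$. By \eqref{error} with $\varphi\equiv1$, the error is at least $c_1/(10\theta_1)-3\eps/2$.
\end{proof}

\begin{remark}[A valid stopping criterion]
The algorithm can be repaired without changing its iterates, by the usual argument for normalized steps. For any $m>-1$, use the weights $k^{m/2}/L_k$, and stop when $\eps\sum_{k\le N}k^{m/2}$ is at least the right-hand side of \eqref{regret2}. This happens after $O(\eps^{-2})$ steps. At that moment $\sum_{k\le N}k^{m/2}(v_k(x^*)-\eps)\le0$. The terms with $k\in J$ are positive by \eqref{vJ}, so some step is productive. For $k\in I$ we have $(e_k-\eps)/L_k\le v_k(x^*)-\eps$ by \eqref{vI}. Hence \eqref{E} holds and the output is an $\eps$-solution. The exponent $m$ can thus still be used to favor recent points, provided that it is applied to $\sqrt k$ and not to $L_k$.
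\end{remark}

\end{document}
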